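# The attainable tail dependence of Gaussian location-scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian location-scale mixtures $X(\mathbf s)=S+R\,W(\mathbf s)$ are attractive models for spatial extremes because the laws of the location $S$ and the scale $R>0$ can be chosen freely. Their tail dependence coefficients $\chi$ and $\bar\chi$ have been computed for many particular choices. We determine which coefficients can arise at all, as functions of the correlation of $W$. Let $S$ and $R$ be independent, with otherwise arbitrary laws. If $\chi$ exists on an interval of correlations, then it is constant, or an extremal-$t$ curve mixed with complete dependence, or a mixture of Brown–Resnick curves and independence. The finite-dimensional copulas then have extreme-value limits, which we identify. If $\bar\chi$ exists and is not constant on an interval, it belongs there to an explicit two-parameter family. In the non-constant cases, regular variation of the relevant tail or log-tail is a conclusion rather than an assumption. When $S$ and $R$ may be dependent this rigidity is lost, and we characterise the two larger, infinite-dimensional sets of attainable curves.

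## 1. Introduction

Multiplying a Gaussian process by a random scale, or shifting it by a random location, can change its joint tails completely while keeping simulation and inference tractable. Huser et al. (2017) studied the first construction and Krupskii et al. (2018) the second. Dell'Oro et al. (2026) combine them, propose models with separate transitions between asymptotic dependence and independence in the two tails, and tabulate the coefficients $\chi$ and $\bar\chi$ of nine mixtures. They take the location and the scale to be independent, and present this as a matter of convenience.

Results of this type start from tail assumptions on the latent variables. Engelke et al. (2019) give a systematic treatment, covering regularly varying, convolution-equivalent and Weibull-type tails. Hashorva (2010) computes $\bar\chi$ for elliptical laws, and Zhang et al. (2022) study generalized hyperbolic mean–variance mixtures. The closest result in the opposite direction is due to Hult and Lindskog (2002), who relate tail dependence of an elliptical vector to its regular variation. This concerns a single latent variable.

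With two latent variables of arbitrary law, much more might be possible. Their tails can be irregular and can dominate in turn, and a large value of $X$ can be shared between them in many ways. It is therefore natural to ask how far the table of Dell'Oro et al. (2026) could be extended: *which curves $\rho\mapsto\chi(\rho)$ and $\rho\mapsto\bar\chi(\rho)$ can a Gaussian location-scale mixture produce?* To our knowledge, this has not been considered.

We answer the question in three parts. First, for independent location and scale, Section 3.1 lists all possible curves $\chi$ and gives necessary and sufficient tail conditions for the non-constant ones. The only assumption is that $\chi$ exists on some interval. Second, Section 3.2 shows that a non-constant $\bar\chi$ has just two parameters. One consequence, in Section 3.3, is that a formula given by Dell'Oro et al. (2026) for their location-scale models cannot hold for any independent pair $(S,R)$; we give the correct expression. Finally, Section 4 describes all curves that are attainable when $S$ and $R$ may be dependent.

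The formulas in Section 3 are close to those of the papers cited above. The new content is that there are no others, and that regular tails are necessary. Such converses are called Mercerian theorems, and we borrow the use of Pólya peaks from that theory (Drasin and Shea, 1976; Bingham et al., 1987, Chapters 2 and 5). All proofs are in the appendices.

## 2. Notation and definitions

### 2.1 Univariate distributions

For a random variable $Y$, let $\bar F_Y(y)=\mathbb P(Y>y)$ and $h_Y=-\log\bar F_Y$, which may be infinite. The standard Gaussian and Student distribution functions are $\Phi$ and $T_\nu$, and $\bar\Phi=1-\Phi$. We write $f\in\mathrm{RV}_\alpha$ if $f(tx)/f(x)\to t^\alpha$ as $x\to\infty$, for all $t>0$. For a standard Gaussian $W$ and $\alpha\ge0$, put $a_\alpha=\mathbb E(W_+^\alpha)$, where $W_+^0=\mathbb 1\{W>0\}$.

### 2.2 Tail dependence coefficients as functions of the correlation

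Throughout,
$$X(\mathbf s)=S+R\,W(\mathbf s),$$
where $W$ is a Gaussian process with standard margins, $R>0$ almost surely, and $(S,R)$ is independent of $W$. At sites $\mathbf s_i$ we write $X_i$, $W_i$ and $V_i=RW_i$, and $V$ has the law of $V_1$. The marginal survival function $\bar F$ of $X$ is continuous and positive.

For two sites with $\operatorname{cor}(W_1,W_2)=\rho\in(-1,1)$, the coefficients of Coles et al. (1999) are
$$\chi(\rho)=\lim_{x\to\infty}\frac{\mathbb P(X_1>x,X_2>x)}{\bar F(x)},\qquad \bar\chi(\rho)=\lim_{x\to\infty}\frac{2\log\bar F(x)}{\log\mathbb P(X_1>x,X_2>x)}-1,$$
when the limits exist. The law of $(S,R)$ is held fixed as $\rho$ varies. For a Matérn correlation function, a coefficient that exists for all pairs of sites in a planar region exists on an interval of values of $\rho$. Intervals are always open and non-empty. Results for the lower tail follow on replacing $S$ by $-S$.

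## 3. Independent location and scale

### 3.1 Asymptotic dependence

**Theorem 1.** *Let $S$ and $R$ be independent, and suppose that $\chi$ exists on an interval. Then it exists on $(-1,1)$, and exactly one of the following holds.*

*(a) $\chi$ is equal to a constant $w\in[0,1]$.*

*(b) $\bar F_R\in\mathrm{RV}_{-\alpha}$ for some $\alpha\ge0$, and $\bar F_S(x)/\bar F_R(x)\to\kappa\in[0,\infty)$. With $w=\kappa/(\kappa+a_\alpha)$,*
$$\chi(\rho)=w+(1-w)\,2T_{\alpha+1}\left(-\sqrt{(\alpha+1)\frac{1-\rho}{1+\rho}}\right).$$

*(c) For some $\lambda>0$ and all $y$, $\bar F_S(x+y)/\bar F_S(x)\to e^{-\lambda y}$, and $\bar F(x)/\bar F_S(x)\to\kappa<\infty$. Then $w=\kappa^{-1}\mathbb E\,e^{\lambda^2R^2/2}$ lies in $(0,1]$, and*
$$\chi(\rho)=\frac2\kappa\,\mathbb E\left[e^{\lambda^2R^2/2}\,\bar\Phi\left(\lambda R\sqrt{(1-\rho)/2}\right)\right].$$

*Conversely, the tail conditions in (b), or those in (c), imply the corresponding formula on $(-1,1)$.*

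Thus only two mechanisms make $\chi$ vary with distance: a regularly varying scale and an exponential-tailed location. They cannot be combined, and intermediate tails, such as lognormal ones, give nothing new.

In case (c), if $\mathbb E\,e^{\lambda'V}<\infty$ for some $\lambda'>\lambda$, then the condition on $\bar F/\bar F_S$ is automatic and $w=1$. Values $w<1$ occur for convolution-equivalent tails; compare Engelke et al. (2019, Proposition 6).

The coefficient $\chi$ describes only the diagonals of bivariate distributions. Its existence nevertheless forces convergence in every direction and dimension.

**Corollary 1.** *Under the assumptions of Theorem 1, take $m$ sites whose pairwise correlations lie in $(-1,1)$. For $z_1,\dots,z_m>0$, the limit*
$$\ell(\mathbf z)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\,\mathbb P\{\bar F(X_i)<\varepsilon z_i\text{ for some }i\}$$
*exists. In the three cases it equals*
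$$\begin{aligned}
\text{(a)}\quad& w\max_i z_i+(1-w)\textstyle\sum_i z_i,\\
\text{(b)}\quad& w\max_i z_i+(1-w)\,a_\alpha^{-1}\,\mathbb E\max_i z_i(W_i)_+^\alpha,\\
\text{(c)}\quad& \kappa^{-1}\,\mathbb E\max_i z_ie^{\lambda RW_i}+(1-w)\textstyle\sum_i z_i.
\end{aligned}$$

The expectation in (b) gives the extremal-$t$ model (Opitz, 2013). The one in (c) gives a max-mixture of Brown–Resnick models (Engelke et al., 2015).

### 3.2 Asymptotic independence

Let $c=\sqrt{(1+\rho)/2}$, and let $\|\cdot\|_p$ denote the $\ell^p$ norm on $\mathbb R^2$. Given $\beta>0$, put $p=\beta/(\beta-1)$ if $\beta>1$, and $p=\infty$ otherwise.

**Theorem 2.** *Let $S$ and $R$ be independent, and suppose that $\bar\chi$ exists and is not constant on an interval $I$. Then $h_V\in\mathrm{RV}_\beta$ for some $\beta\in(0,2]$, and there is $M\in[0,\infty)$ such that*
$$\frac{1+\bar\chi(\rho)}2=\left(\frac{\|(M,c)\|_p}{\|(M,1)\|_p}\right)^{\beta},\qquad\rho\in I.\tag{1}$$
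*If $\beta>1$ or $I=(-1,1)$, then also $h_V(x)/h_S(x)\to M^\beta$.*

*Conversely, if $h_V\in\mathrm{RV}_\beta$ with $\beta>0$, and $h_V(x)/h_S(x)\to M^\beta<\infty$, then (1) holds on $(-1,1)$.*

The non-constant curves therefore come in two shapes. For some $w\in[0,1)$,
$$\frac{1+\bar\chi(\rho)}2=\begin{cases}\max\left\{w,\left(\frac{1+\rho}2\right)^{\beta/2}\right\},&0<\beta\le1,\\[6pt] \left\{w+(1-w)\left(\frac{1+\rho}2\right)^{\beta/(2\beta-2)}\right\}^{\beta-1},&1<\beta\le2.\end{cases}\tag{2}$$
Every pair $(\beta,M)$ is attained. Indeed, the density proportional to $e^{-|x|^\beta}$ is a Gaussian scale mixture for $0<\beta\le2$ (West, 1987). Give $V$ this density and let $S$ be an independent copy of $MV$.

The two tails share the variable $R$, and this limits their asymmetry. Suppose that both $\bar\chi_U$ and $\bar\chi_L$ exist and are non-constant on some interval. Then they have the same $\beta$, and can differ only through $M$. Likewise, non-constant curves $\chi_U$ and $\chi_L$ are either both of type (b), with the same $\alpha$, or both of type (c).

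### 3.3 Examples

Table 1 places the models of Dell'Oro et al. (2026) in the classification.

**Table 1.** Upper-tail behaviour. Here $\lambda$ is the rate of the upper exponential tail of $S$, and $\gamma$ is a generalized Pareto shape parameter.

| Model | Latent variables | Case of Theorem 1 | $\bar\chi$ |
|---|---|---|---|
| LM1, LM2 | $S$ exponential-tailed, $R=1$ | (c), $w=1$ | $1$ |
| SM1, SM2 | $R^2$ gamma | (a), $w=0$ | $\beta=1$, $M=0$ |
| SM3 | $V$ Student with $\nu$ degrees of freedom | (b), $w=0$, $\alpha=\nu$ | $1$ |
| SM4; SM5 with $\gamma>0$ | $\bar F_R\in\mathrm{RV}_{-1/\gamma}$ | (b), $w=0$, $\alpha=1/\gamma$ | $1$ |
| SM5 with $\gamma=0$ | $R$ exponential | (a), $w=0$ | $\beta=2/3$, $M=0$ |
| SM5 with $\gamma<0$ | $R$ bounded | (a), $w=0$ | $\beta=2$, $M=0$ |
| LSM1, LSM2 with $\lambda<1$ | $S$ exponential-tailed, $V$ Laplace | (c), $w=1$ | $1$ |
| LSM1, LSM2 with $\lambda>1$ | $S$ exponential-tailed, $V$ Laplace | (a), $w=0$ | $\beta=1$, $M=1/\lambda$ |

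Two entries differ from those in that paper. For SM5, the index in the formula for $\chi$ is $1/\gamma$ rather than $\gamma$. For LSM1 and LSM2 with $\lambda>1$, Theorem 2 gives
$$\bar\chi(\rho)=\max\left\{2/\lambda-1,\ \sqrt{2(1+\rho)}-1\right\},$$
in place of $\max\{2/\lambda-1,\rho\}$. At their estimate $\lambda=1.10$ for the Portuguese fire weather data, the curve becomes flat below $\rho\approx0.65$ rather than $0.82$.

The curve $\max\{2/\lambda-1,\rho\}$ is that of the model of Huser and Wadsworth (2019) with a Gaussian baseline. No independent pair $(S,R)$ produces it on an interval containing the kink. In (2), a kink requires $\beta\le1$, whereas $\bar\chi=\rho$ on an interval requires $\beta=2$.

## 4. Dependent location and scale

For $t\in\mathbb R$, let $G_\rho(t)=\mathbb P(W_2>t\mid W_1>t)$. Setting $G_\rho(-\infty)=1$ and $G_\rho(\infty)=0$ makes $G_\rho$ continuous on $[-\infty,\infty]$.

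**Theorem 3.** *Allow any joint law of $(S,R)$ with $R>0$.*

*(i) A function on $(-1,1)$ is the coefficient $\chi$ of some mixture if and only if it equals $\rho\mapsto\int G_\rho\,d\Pi$ for a probability measure $\Pi$ on $[-\infty,\infty]$.*

*(ii) A function on $(-1,1)$ is the coefficient $\bar\chi$ of some mixture if and only if*
$$\frac2{1+\bar\chi(\rho)}=H\left(\frac2{1+\rho}\right)$$
*for a concave function $H$ on $(1,\infty)$ with $1\le H(k)\le k$.*

For example, $H(k)=\min(\lambda,k)$ gives the Huser–Wadsworth curve, which is therefore attainable with dependent $S$ and $R$. One restriction remains: by (i), a curve $\chi$ is either zero everywhere or positive everywhere on $(-1,1)$.

## 5. Conclusions

Independence of location and scale is a strong constraint on joint extremes. Under it, a non-constant $\bar\chi$ has two parameters, and a non-constant $\chi$ arises from one of two mechanisms. Other independent laws can improve the fit at finite levels, but cannot give other limiting curves. Those require dependence between $S$ and $R$, which the first estimation step of Dell'Oro et al. (2026) already accommodates.

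Theorems 1 and 2 assume that a coefficient exists on an interval of correlations. We have not studied what follows from its existence at a single correlation, and we give no separate tail conditions on $S$ and $R$ that characterise the constant cases.

## Appendix A. Preliminaries

The letter $C$ denotes positive constants that may change from line to line. We use Potter's bounds and the inversion of regularly varying functions (Bingham et al., 1987, Section 1.5), together with the following results.

- **Characterisation theorem** (Bingham et al., 1987, Theorem 1.4.1). If $f>0$ is measurable and $f(tx)/f(x)$ has a finite positive limit for all $t$ in a set of positive measure, then $f$ is regularly varying.
- **Breiman's lemma** (Breiman, 1965). Let $Y,Y'\ge0$ be independent, with $\bar F_Y\in\mathrm{RV}_{-\alpha}$, $\alpha\ge0$, and let $Y'$ have a finite moment of some order above $\alpha$. Then $\mathbb P(YY'>x)/\bar F_Y(x)\to\mathbb E\{(Y')_+^\alpha\}$.
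- **Deny's theorem** (Deny, 1960). Let $k\ge0$ be continuous on $\mathbb R$, with $k(0)>0$. Every continuous non-negative solution of $A=k*A$ is a mixture of the functions $e^{-\lambda y}$ for which $\int e^{\lambda v}k(v)\,dv=1$.

Put $Z_x=(x-S)/R$ and $\Psi_\rho(t)=\mathbb P(W_1>t,W_2>t)$. Then $\bar F(x)=\mathbb E\,\bar\Phi(Z_x)$ and $\mathbb P(X_1>x,X_2>x)=\mathbb E\,\Psi_\rho(Z_x)$. In particular,
$$\mathbb P(Z_x\le t)\le\bar F(x)/\bar\Phi(t),\qquad\mathbb P(S\ge x)\le2\bar F(x).\tag{A.1}$$
The next two lemmas hold for any joint law of $(S,R)$.

**Lemma 1.** *If $\chi$ exists on an interval, then it exists on $(-1,1)$ and equals $\int G_\rho\,d\Pi$ for a probability measure $\Pi$ on $[-\infty,\infty]$. There is a locally finite measure $\Lambda$ on $[0,\infty)$ such that*
$$\mathbb E\,\psi(Z_x)/\bar F(x)\to\textstyle\int\psi\,d\Lambda\tag{A.2}$$
*for every even continuous $\psi$ with compact support. The function $\chi$ is constant if and only if $\Lambda=0$.*

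*Proof.* Define probability measures $\Pi_x(dt)=\bar\Phi(t)\,\mathbb P(Z_x\in dt)/\bar F(x)$ on $[-\infty,\infty]$. The ratio defining $\chi$ equals $\int G_\rho\,d\Pi_x$. Let $\Pi$ be a weak limit point as $x\to\infty$. Let $\Lambda$ be the image under $t\mapsto|t|$ of the measure $\Pi(dt)/\bar\Phi(t)$ on $\mathbb R$. The identity of Plackett (1954) for $\partial_\rho\Psi_\rho$ gives
$$\frac d{d\rho}\int G_\rho\,d\Pi=\frac1{2\pi\sqrt{1-\rho^2}}\int e^{-t^2/(1+\rho)}\,\Lambda(dt).$$
Differentiation is justified, and the right side is analytic on $(-1,1)$, because $e^{-\vartheta t^2}/\bar\Phi(t)$ is bounded for $\vartheta>1/2$. All limit points give the same function on an interval, and hence on $(-1,1)$. By uniqueness of Laplace transforms, they give the same $\Lambda$. ∎

**Lemma 2.** *With $c=\sqrt{(1+\rho)/2}$, as $x\to\infty$,*
$$\log\mathbb P(X_1>x,X_2>x)\sim\log\mathbb P(S+cV>x)\sim\log\mathbb E\{\bar\Phi(Z_x)^{1/c^2}\}.$$

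*Proof.* These are the log-expectations at $Z_x$ of the functions $\Psi_\rho(t)$, $\bar\Phi(t/c)$ and $\bar\Phi(t)^{1/c^2}$. Each function is positive and decreasing, and its logarithm is asymptotic to $-t^2/(2c^2)$ as $t\to\infty$. Any two of them, $f$ and $g$, thus satisfy $g^{1+\epsilon}\le C_\epsilon f$ for every $\epsilon>0$. By Jensen's inequality, $\{\mathbb Eg(Z_x)\}^{1+\epsilon}\le C_\epsilon\mathbb Ef(Z_x)$. The expectations tend to zero, and the claim follows. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

### B.1 Sufficiency and the limits $\ell$

Let $\bar F(x_i)=\varepsilon z_i$, and let $x_*$ and $x^*$ be the smallest and largest of the $x_i$. We find the limit of $P_\varepsilon/\varepsilon$ for $m\ge2$, where $P_\varepsilon=\mathbb P(X_i>x_i\ \forall i)$. The function $\ell$ then follows by inclusion–exclusion, and $\chi$ by taking $m=2$ and $z_1=z_2=1$.

*Case (a).* Here $\Lambda=0$, so $\Pi_x\to w\delta_{-\infty}+(1-w)\delta_\infty$. Hence, for each real $t$,
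$$\mathbb P(Z_x\le t)/\bar F(x)\to w,\qquad\mathbb P(X_1>x,X_2>x,Z_x>t)/\bar F(x)\to0.$$
For $K>0$, we have $P_\varepsilon\ge\mathbb P(Z_{x^*}\le-K)\,\mathbb P(\min_iW_i>-K)$ and
$$P_\varepsilon\le\mathbb P(Z_{x^*}\le K)+\mathbb P(Z_{x_*}\le K)\bar\Phi(K)+\mathbb P(X_1>x_*,X_2>x_*,Z_{x_*}>K).$$
Letting $\varepsilon\to0$ and then $K\to\infty$ gives $P_\varepsilon/\varepsilon\to w\min_iz_i$.

*Case (b).* For $0<\tau<1$ and any $m\ge1$, independence gives
$$\begin{aligned}P_\varepsilon&\le\bar F_S((1-\tau)x^*)+\mathbb P\{V_i>(1-\tau)x_i\ \forall i\}+\bar F_S(\tau x_*)\bar F_V(\tau x^*),\\
P_\varepsilon&\ge(1-o(1))\big[\bar F_S((1+\tau)x^*)+\mathbb P\{V_i>(1+\tau)x_i\ \forall i\}\big].\end{aligned}$$
For the lower bound, intersect the first event with $\{\max_i|V_i|\le\tau x_*\}$ and the second with $\{|S|\le\tau x_*\}$; the resulting events are disjoint.

If $\bar F_R\in\mathrm{RV}_{-\alpha}$, then $\bar F_V\sim a_\alpha\bar F_R$ by Breiman's lemma. Taking $m=1$ and letting $\tau\to0$ shows that
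$$\bar F_S/\bar F_R\to\kappa\quad\Longleftrightarrow\quad\bar F/\bar F_R\to\kappa+a_\alpha.\tag{B.1}$$
For general $m$, condition on $W$ and use Potter's bounds for domination. This yields
$$P_\varepsilon/\varepsilon\to w\min_iz_i+(1-w)a_\alpha^{-1}\mathbb E\min_iz_i(W_i)_+^\alpha.$$
The Student form of the bivariate expectation is standard (Opitz, 2013). For $\alpha=0$ it is the Gaussian orthant formula.

*Case (c).* Fatou's lemma gives $\mathbb E\,e^{\lambda^2R^2/2}=\mathbb E\,e^{\lambda V}\le\kappa$. If $\bar F(x)=\varepsilon$, then $x_i=x-\lambda^{-1}\log z_i+o(1)$. Now $\min_iV_i\le(V_1+V_2)/2$, which has the law of $cV$ with $c<1$. So $\min_iV_i$ has an exponential moment of order greater than $\lambda$. Breiman's lemma, applied to $e^S$, gives
$$P_\varepsilon/\varepsilon\to\kappa^{-1}\mathbb E\min_iz_ie^{\lambda V_i}.$$
Finally, $\mathbb E\,e^{a\min(W_1,W_2)}=2e^{a^2/2}\bar\Phi(a\sqrt{(1-\rho)/2})$ for $a>0$.

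The curves in (b) and (c) are not constant. The two cases exclude each other, because in (c) all moments of $R$ are finite.

### B.2 Necessity

Assume that $\Lambda\ne0$. We show that the tail conditions of (b) or (c) hold.

**Step 1: a comparison inequality.** Put $\delta(r)=\mathbb E\min(1,R/r)$, which decreases to zero. There are $C$ and $x_0>0$ such that, whenever $r>0$ and $x-2r\ge x_0$,
$$\mathbb P(S\ge x-r)\le2\bar F(x-r)\le C\{\bar F(x)+\delta(r)\,\mathbb P(S\ge x-3r)\}.\tag{B.2}$$
To see this, use (A.2) to choose $t_0$ and $x_0$ with $\bar F(z)\le C\,\mathbb P(|z-S|\le t_0R)$ for $z\ge x_0$. Average this bound over $z\in[x-2r,x-r]$, and split according to the size of $R$.

- If $t_0R>r$, then $|z-S|\le t_0R$ implies $Z_x\le3t_0$. By (A.1), this contributes at most $C\bar F(x)$.
- If $t_0R\le r$, then $|z-S|\le t_0R$ implies $S\ge x-3r$, and holds for a fraction at most $\min(1,2t_0R/r)$ of the values of $z$. By independence, this contributes at most $C\delta(r)\mathbb P(S\ge x-3r)$.

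This proves (B.2).

**Step 2: intermediate scales are negligible.** For every even Lipschitz function $\psi$ supported in $[-t,t]$,
$$\lim_{K\to\infty}\limsup_{x\to\infty}\frac{\big|\mathbb E[\psi(Z_x);R>K]-\mathbb E\,\psi(x/R)\big|}{\bar F(x)}=0.\tag{B.3}$$
Indeed, condition on $R$ and apply (B.2) with $r=tR$. For $x\ge3x_0$,
$$\mathbb P\{Z_x\le t,\ K<R\le x/(3t)\}\le C\{\bar F(x)\mathbb P(R>K)+\delta(tK)\,\mathbb P(Z_x\le3t)\}.$$
By (A.1), the right side is $\bar F(x)$ times a quantity that vanishes as $K\to\infty$, uniformly in $x$. Also, $\psi(x/R)=0$ when $R\le x/(3t)$.

On the event $\{R>x/(3t)\}$ we have $|\psi(Z_x)-\psi(x/R)|\le C\min(1,|S|/x)$. This bound is independent of $R$, and its expectation tends to zero. The event has probability $O(\bar F(x))$, since
$$\bar F(x)\ge\mathbb P(S\ge-x)\,\mathbb P\{R>x/(3t)\}\,\bar\Phi(6t).\tag{B.4}$$
This proves (B.3).

**Step 3: the scale mechanism.** Define $\mu_x=\mathbb P(S-x\in\cdot)/\bar F(x)$. Since $\mu_x[-y,\infty)\le1/\bar F_V(y)$, these measures are vaguely relatively compact on $\mathbb R$. With (B.2), this bound also gives
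$$\limsup_{x\to\infty}\bar F(x-r)/\bar F(x)<\infty,\qquad r>0.\tag{B.5}$$

Suppose that $\mu_x\to0$ vaguely. Then $\mathbb E[\psi(Z_x);R\le K]=o(\bar F(x))$ for each $K$. By (A.2) and (B.3), $\bar F_R(x/t)/\bar F(x)\to\Lambda[0,t]$ at every continuity point $t>0$, and this limit is positive for large $t$. By the characterisation theorem, $\bar F_R\in\mathrm{RV}_{-\alpha}$ for some $\alpha\ge0$. Hence $\bar F/\bar F_R$ has a finite limit, and (B.1) gives case (b).

**Step 4: a convolution equation.** Suppose instead that $\mu_{x_n}\to\mu\ne0$ vaguely, for some $x_n\to\infty$. By (B.5) and Helly's theorem, we may assume that $\bar F(x_n+y)/\bar F(x_n)\to A(y)$ for all $y$. The function $A$ is finite and non-increasing, with $A(0)=1$. For $t>0$, put
$$\psi_t(u)=(1-|u|/t)_+,\qquad N(t)=\textstyle\int\psi_t\,d\Lambda,\qquad k_t(v)=\mathbb E\,\psi_t(v/R).$$
By (B.4), $\mathbb E\,\psi_t((x+y)/R)-\mathbb E\,\psi_t(x/R)=o(\bar F(x))$ for fixed $y$. Apply (A.2) and (B.3) at $x_n+y$. Letting $n\to\infty$ and then $K\to\infty$ gives
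$$N(t)A(y)=(k_t*\mu)(y)+b(t),\qquad b(t)=\lim_n\mathbb E\,\psi_t(x_n/R)/\bar F(x_n).$$

The kernel $k_t$ is continuous and even, and it decreases to zero in $|v|$. Also $\mu(0,\infty)\le2$ by (A.1). Dominated convergence shows that $k_t*\mu$ is continuous and tends to zero as $y\to\infty$. Thus $b(t)=N(t)A(\infty)$, and $A_0=A-A(\infty)$ satisfies
$$k_t*\mu=N(t)A_0,\qquad t>0.\tag{B.6}$$
In particular, $N(t)>0$, and $A_0$ is continuous, non-increasing and not identically zero. If $\mu$ were finite, $k_t*\mu$ would also vanish at $-\infty$, which is impossible. Hence $B(r)=\mu[-r,\infty)$ tends to infinity.

**Step 5: the location mechanism.** Passing to the limit in (B.2), and using $\mu_x(0,\infty)\le2$, gives $B(r)\le C\{1+\delta(r)B(3r)\}$. As $B(r)\to\infty$,
$$B(r)\le C\delta(r)B(3r)\quad\text{for large }r.$$
So $B(3r)\ge3B(r)$ eventually, and $B$ grows at least linearly. Since $(k_t*\mu)(0)$ is finite for all $t$, we have $\mathbb E\,B(tR)<\infty$ for all $t$. It follows that $\mathbb ER<\infty$. Then $\delta(r)\le\mathbb ER/r$, so $rB(r)\le CB(3r)$ for large $r$. Therefore $\mathbb E[R\,B(R+a)]<\infty$ for every $a>0$.

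This justifies dominated convergence in the next limit. For continuous $\varphi$ with compact support, as $t\downarrow0$,
$$\frac1t\int\varphi\,(k_t*\mu)\,dy=\mathbb E\int\!\!\int R\,\varphi(s+tRu)(1-|u|)_+\,du\,\mu(ds)\to\mathbb ER\int\varphi\,d\mu.$$
Comparison with (B.6) gives $\mu(dy)=c_0A_0(y)\,dy$, where $c_0=\lim_{t\downarrow0}N(t)/(t\,\mathbb ER)\in(0,\infty)$.

Thus $A_0=c_0N(1)^{-1}k_1*A_0$. Since $k_1$ is even, the equation
$$c_0\int e^{\lambda v}k_1(v)\,dv=N(1)\tag{B.7}$$
has at most one root $\lambda\ge0$, and its roots are symmetric about zero. Deny's theorem and $A_0(\infty)=0$ imply $A_0(y)=A_0(0)e^{-\lambda y}$ with $\lambda>0$.

It remains to pass from one sequence to the full limit. Fatou's lemma gives $\int\bar F_V(-s)\,\mu(ds)\le1$, so $\mathbb E\,e^{\lambda^2R^2/2}=\mathbb E\,e^{\lambda V}<\infty$. On the other hand, (B.5) shows that $\bar F$ decays at most exponentially. Consequently
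$$\mathbb E\,\psi_t(x/R)=o(\bar F(x)),\qquad x\to\infty.$$
By (A.2) and (B.3), zero is then not a limit point of $\mu_x$. Steps 4 and 5 therefore apply to every limit point, always with $b=0$, that is, with $A(\infty)=0$. The constants $c_0$ and $\lambda$ do not depend on the sequence, by the definition of $c_0$ and by (B.7). Hence
$$\bar F(x+y)/\bar F(x)\to e^{-\lambda y},\qquad\mu_x\to c_0e^{-\lambda y}dy.$$
No mass escapes to $+\infty$, because $\mu_x[y,\infty)\le2\bar F(x+y)/\bar F(x)$. So $\bar F_S(x+y)/\bar F(x)\to(c_0/\lambda)e^{-\lambda y}$, which is case (c). ∎

## Appendix C. Proof of Theorem 2

We regard $\eta=(1+\bar\chi)/2$ as a function of $c$, and $I$ as an interval of values of $c$. Let $h_c(x)=-\log\mathbb P(S+cV>x)$. By Lemma 2, $\eta(c)=\lim h_1(x)/h_c(x)$. By the same lemma and Jensen's inequality, $\eta$ is non-decreasing and $c^2\le\eta(c)\le1$.

**Step 1: quantiles.** Translating $S$ changes neither the hypotheses nor the conclusions, so assume $\mathbb P(S\ge0)\ge1/2$. For $a,b\ge0$, define
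$$u(a)=\sup\{s:\mathbb P(S\ge s)\ge e^{-a}/2\},\qquad\bar F_V(v(b))=e^{-b}/2.$$
The function $u$ is non-negative, non-decreasing and right-continuous, and $v(0)=0$. For $x\ge0$, polar coordinates give $\bar\Phi(x)=\pi^{-1}\int_0^{\pi/2}e^{-x^2/(2\sin^2\vartheta)}d\vartheta$. Thus $\bar F_V(\sqrt z)$ is log-convex in $z$, and $v^2$ is convex. In particular, $v(\tau y)\le\sqrt\tau\,v(y)$ for $0<\tau<1$.

Put $q_c(y)=\max\{u(a)+cv(b):a,b\ge0,\ a+b=y\}$. Then
$$e^{-y}/4\le\mathbb P\{S+cV>q_c(y)\}\le(1+y)e^{-y}.$$
The lower bound follows from independence at a maximising pair, since $S+cV$ has a continuous law. For the upper bound, let $E_1,E_2$ be independent standard exponential variables. Then $S+cV$ is stochastically smaller than $u(E_1)+cv(E_2)$, which is at most $q_c(E_1+E_2)$.

Hence $h_c(q_c(y))\sim y$. By monotonicity, the limit $\eta(c)$ exists and equals $\eta>0$ if and only if
$$q_1(\eta'y)\le q_c(y)\le q_1(\eta''y)\quad\text{for large }y,\text{ whenever }0<\eta'<\eta<\eta''.\tag{C.1}$$

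By inversion, $h_V\in\mathrm{RV}_\beta$ is equivalent to $v\in\mathrm{RV}_{1/\beta}$. In that case, $h_V/h_S\to M^\beta$ is equivalent to $u/v\to M$. For $\theta=1/\beta$, Hölder's inequality (if $\theta<1$) or convexity (if $\theta\ge1$) gives
$$\max_{a+b=y}\{Ma^\theta+cb^\theta\}=\|(M,c)\|_p\,y^\theta.\tag{C.2}$$
Under the assumptions of the converse statement, therefore, $q_c(y)\sim\|(M,c)\|_p\,v(y)$. Now (C.1) proves (1).

**Step 2: a functional equation.** Suppose from now on that $\eta$ exists and is not constant on $I$. Choose $c_0\in I$ and $\tau$ with $\eta(c_0)<\tau<1$. For large $y$, (C.1) gives
$$q_1(y)\le q_{c_0}(y)+v(y)\le q_1(\tau y)+v(y).$$
Iterate, using $v(\tau^jy)\le\tau^{j/2}v(y)$. This yields $u(y)\le q_1(y)\le Cv(y)$ for large $y$. Moreover, $c_0v(y)\le q_1(\tau y)\le Cv(\tau y)$.

These bounds, the convexity of $v^2$ and Helly's theorem show that every sequence $y_n\to\infty$ has a subsequence along which
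$$u(y_n\,\cdot)/v(y_n)\to f,\qquad v(y_n\,\cdot)/v(y_n)\to g.$$
The first convergence holds at the continuity points of a right-continuous function $f$, and the second is locally uniform on $[0,\infty)$. Call $(f,g)$ a *limit pair*. It satisfies
$$0\le f\le Cg,\qquad g(0)=0,\qquad g(1)=1,\qquad g(b)\le Cg(\tau b).$$
Also $g^2$ is convex, so $g$ is strictly increasing and unbounded. The set of limit pairs is invariant under $(f,g)\mapsto(f(t\,\cdot),g(t\,\cdot))/g(t)$ for $t>0$. By a diagonal argument, it is sequentially compact.

Let $Q_c(y)=\max_{a+b=y}\{f(a)+cg(b)\}$ and $Q=Q_1$. These functions are right-continuous and strictly increasing. All limit points of $q_c(y_ny)/v(y_n)$ lie in $[Q_c(y-),Q_c(y)]$. Hence (C.1) implies
$$Q_c(y)=Q(\eta(c)y),\qquad y>0,\ c\in I.\tag{C.3}$$
The left side is convex in $c$, and so continuous. As $Q$ is strictly increasing, $\eta$ is continuous.

The *order* of a limit pair is $\limsup_{b\to\infty}\log g(b)/\log b$. It is finite, because $g(b)\le Cg(\tau b)$.

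**Step 3: some limit pair has order $\theta\ge1$.** We first rescale at Pólya peaks. Let $D(t)=\log g(e^t)-\theta t$, so that $\limsup_{t\to\infty}D(t)/t=0$. Given $\epsilon>0$, choose $t_0>1/\epsilon$ with
$$D(t_0)+\epsilon t_0>\max_{0\le t\le1/\epsilon}\{D(t)+\epsilon t\}.$$
Let $t_\epsilon$ maximise $D(t)-\epsilon|t-t_0|$ over $t\ge0$. Then $t_\epsilon>1/\epsilon$, and $D(t)\le D(t_\epsilon)+\epsilon|t-t_\epsilon|$ for all $t\ge0$. Rescaling by $e^{t_\epsilon}$ and letting $\epsilon\to0$ along a subsequence produces a limit pair with $g(b)\le b^\theta$ for all $b$.

For this pair, let $M=\sup_{a>0}f(a)/a^\theta$, which is finite. Since $\theta\ge1$ and $g(1)=1$, we have $\sup_{y>0}Q_c(y)/y^\theta=\max(M,c)$. By (C.3),
$$\eta(c)^\theta=\max(M,c)/\max(M,1),\qquad c\in I.$$
This is (1) with $\beta=1/\theta\le1$. As $\eta$ is not constant, $M<1$ and $\eta(c)=c^{1/\theta}$ on a subinterval $I'$.

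Now take any limit pair, and put $\tilde Q(z)=Q(z^{1/\theta})$. For $c\in I'$, (C.3) reads $\tilde Q(cz)=Q_c(z^{1/\theta})$. The function $c\mapsto Q_c(y)$ is convex. The function $c\mapsto Q_c(y)/c$ is non-increasing, because $f\ge0$. Hence $\tilde Q$ is convex on $(0,\infty)$ and $\tilde Q(z)/z$ is non-increasing. Since $\tilde Q(0+)=0$, it follows that $\tilde Q$ is linear, say $\tilde Q(z)=Lz$.

Thus $Q_c(y)=cLy^\theta$ on $I'$. If $(a,b)$ is a maximiser for some $c\in I'$, the affine function $c'\mapsto f(a)+c'g(b)$ touches $Q_{c'}(y)$ from below at $c$. So $g(b)=Ly^\theta$, and
$$Ly^\theta=g(b)\le g(y)\le Q(y)=Ly^\theta.$$
Therefore $L=1$ and $g(y)=y^\theta$ for every limit pair, which means that $v\in\mathrm{RV}_\theta$. If $I=(0,1)$, then also $f(y)=\lim_{c\downarrow0}Q_c(y)=My^\theta$, so $u/v\to M$.

**Step 4: every limit pair has order less than one.** Fix a limit pair. For $\xi>0$, define $f^*(\xi)=\sup_{y\ge0}\{f(y)-\xi y\}$, and define $g^*$ and $Q^*$ in the same way. These functions are finite and convex, and they tend to zero as $\xi\to\infty$. Equation (C.3) becomes
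$$f^*(\xi)+c\,g^*(\xi/c)=Q^*(\xi/\eta(c)).$$

Using right derivatives, put
$$\varphi_1(\xi)=g^*(\xi)-\xi\,(g^*)'(\xi),\qquad\varphi_2(\xi)=-\xi\,(Q^*)'(\xi).$$
The function $\varphi_1$ is non-increasing, and $\varphi_1\ge g^*\to\infty$ as $\xi\to0$. The monotone function $\eta$ is differentiable at almost every $c$. Differentiating at such a point gives
$$\varphi_1\left(\frac{\eta(c)}c\,\xi\right)=\frac{\eta'(c)}{\eta(c)}\,\varphi_2(\xi).\tag{C.4}$$
This holds for all but countably many $\xi$, and hence for all $\xi$ by right-continuity. In particular, $\eta'(c)>0$.

If $\eta(c)/c$ were constant, then $\eta'/\eta=1/c$, and (C.4) could not hold for two different values of $c$. As $\eta$ is continuous, the ratios $\eta(c)/c$ appearing in (C.4) are therefore dense in some interval. So the numbers $r>0$ for which $\varphi_1(r\,\cdot)$ is a positive multiple of $\varphi_1$ form a dense multiplicative group. A monotone, non-zero function with this property is a power. Since $\varphi_1$ is unbounded at zero, $\varphi_1$ and $\varphi_2$ are positive multiples of $\xi^{-d}$ for some $d>0$.

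Integrate, using $(g^*/\xi)'=-\varphi_1/\xi^2$ and the limits at infinity. We find that $g^*$, $Q^*$ and $f^*=Q^*-g^*$ are all multiples of $\xi^{-d}$. The supremum defining $g^*(\xi)$ is attained, necessarily at $b=-(g^*)'(\xi)$, and these points cover $(0,\infty)$. Evaluating $g(b)=g^*(\xi)+\xi b$ gives $g(b)=b^\theta$, with $\theta=d/(1+d)$. In the same way, $f(a)=Ma^\theta$ for some $M\ge0$, where $f^*=0$ corresponds to $M=0$. Convexity of $g^2$ gives $\theta\ge1/2$.

Equations (C.2) and (C.3) now give (1), with $\beta=1/\theta\in(1,2]$. The right side of (1) is analytic in $c\in(0,\infty)$. Its growth as $c\to\infty$ determines $\beta$, and its limit as $c\to0$ then determines $M$. Hence all limit pairs coincide, so $v\in\mathrm{RV}_\theta$ and $u/v\to M$. ∎

## Appendix D. Proof of Theorem 3

**Part (i).** Necessity is contained in Lemma 1. For sufficiency, fix $\Pi$. For $l>2$, define $t_l$ by $\bar\Phi(t_l)=1/l$, and let $[t]_l$ be the point of $[-t_l,t_l]$ closest to $t$. Give $(L,T)$ the law
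$$C_0\,l^{-3}\,\bar\Phi([t]_l)^{-1}\,dl\,\Pi(dt),\qquad l>2.$$
This can be normalised, because its density is at most $C_0l^{-2}$. Set $R=e^L$ and $S=-e^L[T]_L$, so that $X_i=e^L(W_i-[T]_L)$.

The event $\{X_1>e^y,X_2>e^y\}$ contains
$$\{L>y+\sqrt y,\ \min_iW_i>[T]_L+e^{-\sqrt y}\},$$
and it is contained in
$$\{L>y-\sqrt y,\ \min_iW_i>[T]_L\}\cup\{W_1>e^{\sqrt y}-t_y\}.$$
Moreover, for $y'=y\pm\sqrt y$,
$$\mathbb P(L>y',\min_iW_i>[T]_L)=C_0\int_{y'}^\infty l^{-3}\int G_\rho([t]_l)\,\Pi(dt)\,dl=\frac{C_0}{2y^2}\left\{\int G_\rho\,d\Pi+o(1)\right\}.$$
The remaining errors are $O(e^{-\sqrt y})$. The same argument with one site gives $\bar F(e^y)\sim C_0/(2y^2)$. Hence $\chi(\rho)=\int G_\rho\,d\Pi$.

**Part (ii).** By Lemma 2, with $k=2/(1+\rho)$,
$$\frac2{1+\bar\chi(\rho)}=\lim_{x\to\infty}\frac{-\log\mathbb E\,\bar\Phi(Z_x)^k}{-\log\mathbb E\,\bar\Phi(Z_x)}.$$
The ratio is concave in $k$ by Hölder's inequality. It is at least $1$, and it is at most $k$ by Jensen's inequality. This proves necessity.

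Conversely, extend $H$ continuously by $H(1)=1$. Its supporting lines have slopes in $[0,1]$ and non-negative intercepts. Take these lines at rational points and add $1/n$ to the intercepts, for $n=1,2,\dots$. We obtain
$$H(k)=\inf_{j\ge1}(a_j+b_jk),\qquad k\ge1,$$
with $a_j>0$ and $b_j\ge0$.

Let $\mathbb P(J=j)=2^{-j}$ and, given $J=j$, let $L$ be exponential with rate $a_j$. Set $R=e^L$ and $S=-e^L\sqrt{2b_JL}$. Then $Z_{e^y}=e^{y-L}+\sqrt{2b_JL}$. Splitting at $L=y-\sqrt y$ gives
$$\mathbb E\,\bar\Phi(Z_{e^y})^k\le\bar\Phi(e^{\sqrt y})+e^{-H(k)(y-\sqrt y)}.$$
For each $j$, the event $\{J=j,\ y<L<y+1\}$ gives the lower bound $\exp\{-(a_j+b_jk+o(1))y\}$. Hence $-\log\mathbb E\,\bar\Phi(Z_{e^y})^k\sim H(k)y$ for all $k\ge1$, as required. ∎
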